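# The number of linear constraints needed for monotone and nonnegative spline estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spline estimator of a distribution function is usually made monotone by ordering its B-spline coefficients. This takes about one linear inequality per knot, but it loses accuracy where the density vanishes. We ask what arbitrary linear constraints, with auxiliary variables allowed, can achieve. In one variable, for every degree and knot sequence, we construct a cone of monotone splines that uses a bounded number of inequalities per knot and has the full approximation order for monotone functions with a Hölder derivative. In $d\ge7$ variables, consider functions of Hölder smoothness $s$ that are nonnegative on $\mathbb R^d$. We show that the best worst-case uniform error on the unit cube, when nonnegativity is enforced by $M$ fixed linear inequalities, is $M^{-\min\{s/d,\,2/(d-3)\}+o(1)}$. The unconstrained exponent is therefore attainable exactly when $s\le 2d/(d-3)$. For $2\le d\le6$ we prove that the corresponding threshold is finite and larger than two, but our bounds on it do not coincide.

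**Keywords:** extended formulation; knot; linear constraint; monotone spline; saturation

**AMS Subject Classification:** 62G08; 41A15; 41A29; 90C05

## 1. Introduction

Distribution functions are monotone and densities are nonnegative, and their estimators should have the same properties. For spline estimators it is convenient to impose the shape through linear inequalities. The least squares fit is then a quadratic programme, and inference can use the geometry of polyhedral cones (Meyer 2018).

Ramsay (1988) took nonnegative combinations of integrated B-splines. He and Shi (1998) worked with quadratic splines, for which finitely many linear inequalities describe monotonicity exactly. Xue and Wang (2010) noted that this description does not extend readily to higher degrees, and they smoothed the empirical distribution function by splines of any degree with ordered coefficients. Their theory assumes a density bounded away from zero. Without that assumption the constraint is costly: splines with nonnegative coefficients may approximate a smooth density only to second order, whatever their degree (de Boor and Daniel 1974). The set of all monotone splines has the full order (DeVore 1977), but its exact description uses second-order cone or semidefinite constraints (Papp and Alizadeh 2014).

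This paper asks whether the loss comes from the particular inequalities chosen or from linearity itself. In one variable it comes from the choice. For any degree and any $N$ knots, $O(N)$ linear inequalities enforce monotonicity and retain the full approximation order. In $d\ge2$ variables, linearity itself imposes a limit. With $M$ inequalities, nonnegative tensor-product coefficients give an error of order $M^{-2/d}$. We improve the exponent in every dimension, and for $d\ge7$ we show that the best possible exponent for very smooth functions is exactly $2/(d-3)$.

The closest earlier constructions come from linear programming. Ben-Tal and Nemirovski (2001) and Hrubeš (2012) used repeated folding to handle one quadratic inequality at logarithmic cost. Bogomolov, Fiorini, Maksimenko and Pashkovich (2015) took products to treat univariate polynomials of higher degree, and Lemma A.3 below is a version of their argument. Used separately on each knot interval, it costs a power of $\log N$ per knot. Our upper bounds instead share inequalities between different parts of the domain. In one variable this rests on a decomposition into nonnegative polynomial pieces. In several variables it rests on reusing one system of inequalities along a paraboloid.

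For lower bounds we use the factorisation principle of Yannakakis (1991). Braun, Fiorini, Pokutta and Steurer (2015) and Fawzi (2021) applied it to semidefinite constraints in growing dimension, whereas here the dimension is fixed and the error tends to zero. The constrained widths of DeVore, Petrova, Siegel and Wojtaszczyk (2026) count the dimension of the approximating space, not the inequalities that impose the constraint. Other borrowed ideas are credited where they are used.

Section 2 defines the estimator and explains how constraints are counted. Section 3 states the theorems, and Section 4 gives examples. All proofs are in the appendices.

## 2. Spline estimation

Let $0=t_0<t_1<\dots<t_{N+1}=1$ be arbitrary knots with largest spacing $h$. The intervals $[t_j,t_{j+1})$, the last one closed, are called *cells*. For $p\ge1$, let $\mathcal G^{(p)}$ be the space of $C^{p-1}$ splines of degree $p$ on these knots. Let $B_l$ be the normalised B-splines of the space $\mathcal G^{(p-1)}$ of their derivatives. A spline $G\in\mathcal G^{(p)}$ has ordered coefficients exactly when $G'$ is a nonnegative combination of the $B_l$. We enlarge this list of generators.

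For $x\in[0,1]$, put $x_0=x$ and $x_{i+1}=|2x_i-1|$. Let $\Phi_r$ consist of all products of $p-1$ functions, with repetition allowed, from the list
$$
1,\quad x,\quad 1-x,\quad x_r^2,\quad 1-x_r,\quad (2x_i-1)_+,\quad (1-2x_i)_+\qquad(0\le i<r).\tag{1}
$$
Let $J=\lceil\log_2(N+1)\rceil$. For $0\le k\le J$, group the cells from the left into *blocks of level $k$*, each with $2^k$ cells except possibly the last. Let $\mathcal D$ be the convex cone generated by the following nonnegative functions:

* for each block of level $k$, the members of $\Phi_{r_0+pk}$, transferred affinely to the block and set to zero elsewhere, where $r_0=r_0(p)$ is given by Lemma A.3;
* the product of each $B_l$ with the indicator of each cell in its support.

The number of generators is at most
$$
p(N+1)+3(N+1)\sum_{k\ge0}2^{-k}(2r_0+2pk+5)^{p-1}\le C_p(N+1).\tag{2}
$$
Define
$$
\mathcal K_N=\{G\in\mathcal G^{(p)}:G'\in\mathcal D\}.
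$$
Its members are nondecreasing, and it contains every spline with ordered coefficients.

Given pairs $(X_i,Y_i)\in[0,1]\times\mathbb R$, the constrained estimator is any
$$
\hat F\in\arg\min_{G\in\mathcal K_N}\sum_{i=1}^n\{Y_i-G(X_i)\}^2.\tag{3}
$$
Let $\tilde F$ be an unconstrained minimiser over $\mathcal G^{(p)}$. To estimate a distribution function as in Xue and Wang (2010), take $Y_i=F_n(X_i)$, where $F_n$ is the empirical distribution function.

### 2.1. Counting constraints

A *linear sieve of size $M$* is a nonempty set
$$
\mathcal K=\Big\{\sum_{l=1}^D w_lb_l:\ w\in W\Big\},
$$
where the $b_l$ are bounded Borel functions and $W\subset\mathbb R^D$ is defined by at most $M$ linear inequalities and any number of linear equations. Some $b_l$ may be zero, so auxiliary variables are allowed. The sieve is *nonnegative* if all its members are nonnegative. A cone generated by $M$ fixed nonnegative functions is an example, and Lemma A.1 shows that it is essentially the general one.

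By Equation (2), $\mathcal K_N$ is a linear sieve of size $C_p(N+1)$. Its variables are the spline coefficients and the weights of the generators. Thus Equation (3) is a quadratic programme with $O(N+1)$ variables, inequalities and independent equations.

## 3. Asymptotic properties

Write $\|g\|_n^2=n^{-1}\sum_i g^2(X_i)$. For $s>0$, let $m=\lceil s\rceil-1$, and let $[f]_s$ be the largest Hölder constant of exponent $s-m$ among the partial derivatives of $f$ of order $m$. Hölder constants refer to the maximum norm on the domain. Let $\|f\|_s$ be the maximum of $[f]_s$ and the supremum norms of all derivatives of order at most $m$.

We use one assumption for the univariate results and another for the results in $d$ variables.

(A1) The function $F$ is nondecreasing on $[0,1]$, and $f=F'$ satisfies $\|f\|_s<\infty$ for some $0<s\le p$.

(A2) The function $f$ is the restriction to $[0,1]^d$ of a function that is nonnegative on $\mathbb R^d$ and has $\|\cdot\|_s$-norm at most one there.

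No positive lower bound on $f$ and no bound on the mesh ratio are assumed.

**Theorem 3.1** *Under (A1), there is $G\in\mathcal K_N$ with $G(0)=F(0)$, $G(1)=F(1)$ and*
$$
\|G-F\|_\infty\le C\|f\|_s\,h^{s+1},\qquad \|G'-f\|_\infty\le C\|f\|_s\,h^{s},
$$
*where $C$ depends only on $p$ and $s$.*

The same cone serves for all $s\le p$. At $s=p$ it has the full order $h^{p+1}$ of the unconstrained spline space.

**Theorem 3.2** *Assume (A1). Let $\xi_i=Y_i-F(X_i)$, and let $\Pi\xi$ be the least squares fit to $\xi$ from $\mathcal G^{(p)}$. For every data set and every knot sequence,*
$$
\|\hat F-F\|_n^2\le\|\Pi\xi\|_n^2+C\|f\|_s^2h^{2s+2}\le\|\tilde F-F\|_n^2+C\|f\|_s^2h^{2s+2}.
$$
*If $F(0)=0$ and $F(1)=1$, this remains true when $G(0)=0$ and $G(1)=1$ are added to the constraints in Equation (3).*

The inequality is deterministic, so the knots may be sample quantiles.

Now let $\mathcal H_d^s$ be the class of functions satisfying (A2), and define
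$$
e_M(d,s)=\inf_{\mathcal K}\ \sup_{f\in\mathcal H_d^s}\ \inf_{g\in\mathcal K}\|f-g\|_\infty ,
$$
where $\mathcal K$ ranges over all nonnegative linear sieves of size $M\ge1$ on $[0,1]^d$. For $d\ge2$, put
$$
\kappa_d=\max\Big\{\frac{d-1}2,\,d-3\Big\},\qquad
\lambda_2=1,\qquad \lambda_d=\max\Big\{\frac{d+1}2,\,d-3\Big\}\quad(d\ge3).
$$

**Theorem 3.3** *For $d\ge2$, $s>0$ and $\delta>0$, there is $C=C(d,s,\delta)$ such that*
$$
e_M(d,s)\le CM^{-\min\{s/d,\;2/\lambda_d\}+\delta}.
$$

**Theorem 3.4** *For $d\ge1$ and $s>0$, there is $c=c(d,s)>0$ such that $e_M(d,s)\ge cM^{-s/d}$. If $d\ge2$, then also $e_M(d,s)\ge cM^{-2/\kappa_d}$.*

Apply Theorem 3.1 with equally spaced knots, and note that $\kappa_d=\lambda_d$ for $d\ge7$. This gives the following exact rates.

**Corollary 3.5** *For every $s>0$, one has $e_M(1,s)\asymp M^{-s}$, and*
$$
e_M(d,s)=M^{-\min\{s/d,\;2/(d-3)\}+o(1)}\qquad\text{for } d\ge7 .
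$$

The generators constructed for Theorem 3.3 are discontinuous, but they can be replaced by splines. Sample each one on a fine grid and use the values as tensor-product B-spline coefficients. This operation is positive and has norm one, and $\mathcal H_d^s$ is equicontinuous, so the added error can be made arbitrarily small. The constants in our constructions are large, and we make no claim about performance at small sample sizes.

## 4. Examples

### 4.1. A density with a double zero

Take $p=3$, equally spaced knots and $f(x)=(x-a)^2$, where $a$ is the midpoint of a cell. One B-spline coefficient of any $g\in\mathcal G^{(2)}$ equals
$$
2g(a)-\tfrac12\{g(a-h/2)+g(a+h/2)\}.
$$
For $f$ this equals $-h^2/4$. If $G$ has ordered coefficients, then $|G'-f|\ge h^2/12$ somewhere on the closure of that cell. Markov's inequality for cubics then gives $\|G-F\|_\infty\ge ch^3$. The cone $\mathcal K_N$ achieves $O(h^4)$, uniformly in $a$.

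### 4.2. Monotone regression

Suppose that the design is fixed and the $\xi_i$ are uncorrelated, with mean zero and variance $\sigma^2$. With equally spaced knots, Theorem 3.2 gives
$$
E\|\hat F-F\|_n^2\le \sigma^2(N+p+1)/n+C\|f\|_s^2(N+1)^{-2s-2}.
$$
Taking $N\asymp n^{1/(2s+3)}$ yields the usual optimal rate $n^{-(2s+2)/(2s+3)}$ of Stone (1982). This holds for every $s\le p$, including for functions with flat parts.

### 4.3. Critical smoothness

Let $s_d^*$ be the supremum of those $s$ for which $e_M(d,s)=M^{-s/d+o(1)}$. Table 1 collects what the theorems give. We have not determined $s_d^*$ for $2\le d\le6$.

**Table 1. Value of, or bounds on, the critical smoothness.**

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $s_d^*$ | $\infty$ | $[4,8]$ | $[3,6]$ | $[16/5,16/3]$ | $[10/3,5]$ | $[24/7,4]$ | $2d/(d-3)$ |

An estimator taking values in a nonrandom nonnegative sieve of size $M$ has worst-case uniform risk at least $e_M(d,s)$ over $\mathcal H_d^s$. For $d\ge7$, the rate $(\log n/n)^{s/(2s+d)}$ therefore requires
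$$
M\ge c(n/\log n)^{s(d-3)/(4s+2d)}.
$$
When $d\ge8$ and $s>2d/(d-7)$, this eventually exceeds the number of observations.

## Appendix 1. Notation and auxiliary lemmas

The positive constants $c$ and $C$ may change from line to line and may depend on $p$, $d$ and $s$. A *generator* is a nonnegative bounded Borel function. For a vector, $|v|$ is the Euclidean norm. Other notation is local to each appendix.

The first lemma is the argument of Yannakakis (1991).

**Lemma A.1** *A nonnegative linear sieve of size $M$ is contained in a cone with $M+1$ generators.*

*Proof* Let $\sigma_1(w),\dots,\sigma_M(w)\ge0$ be the slacks of the inequalities, and put $\sigma_0=1$. For each point $z$, the affine form of Farkas' lemma gives numbers $\phi_j(z)\ge0$ such that
$$
\sum_l w_lb_l(z)=\sum_{j=0}^M\phi_j(z)\sigma_j(w)\qquad(w\in W).
$$
Choose the solution of least Euclidean norm. It is a semialgebraic function of $(b_l(z))_l$, hence Borel in $z$. If $\sigma_j$ vanishes on $W$, then $\phi_j=0$. Otherwise, evaluating at a point $w$ with $\sigma_j(w)>0$ shows that $\phi_j$ is bounded. ∎

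**Lemma A.2** *Let $E\subset\mathbb R^d$ be a bounded Borel set and $0<\delta<1$. There is a cone with at most $C(d,\delta)$ generators on $E$ that contains every polynomial $P$ of degree at most six with $\inf_EP\ge\delta\sup_EP>0$.*

*Proof* Give the restrictions of polynomials of degree at most six the supremum norm on $E$. The unit ball has a $\delta$-net $\mathcal N$ of cardinality at most $C(d,\delta)$. By separation, the convex hull of $\mathcal N$ contains the ball of radius $1-\delta$. If $\sup_EP=1$, then $P-1$ lies in this smaller ball. Hence $P$ is a convex combination of the nonnegative functions $1+v$, $v\in\mathcal N$. ∎

**Lemma A.3** *There is an integer $r_0=r_0(p)$ such that, for every integer $r\ge0$, the cone generated by $\Phi_{r_0+r}$ contains each nonnegative polynomial $P$ of degree less than $p$ with $\min_{[0,1]}P\ge4^{-r-1}\max_{[0,1]}P$.*

*Proof* Put $R=r_0+r$. For $a\in[0,1]$, define $a_i$ by the same recursion as $x_i$. Then
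$$
(x_i-a_i)^2=\tfrac14(x_{i+1}-a_{i+1})^2+(2x_i-1)_+(1-2a_i)_++(1-2x_i)_+(2a_i-1)_+,
$$
$$
(x_R-a_R)^2+2=x_R^2+2a_R(1-x_R)+(a_R^2-2a_R+2).
$$
Consequently $(x-a)^2+2\cdot4^{-R}$ is a nonnegative combination of the functions in list (1) with index $R$.

Assume that $\max P=1$, and put $\delta=4^{-r-1}$. The nonnegative polynomial $Q=P-\delta$ is a product of a nonnegative constant, linear factors that are nonnegative on $[0,1]$, and factors $(x-a)^2+b^2$. The linear factors are nonnegative combinations of $x$ and $1-x$. When $a\notin[0,1]$, the square $(x-a)^2$ is a product of two such combinations. To each quadratic factor with $a\in[0,1]$, add $2\cdot4^{-R}$.

The resulting polynomial $Q^*$ lies in the cone of $\Phi_R$. Each altered factor has supremum norm at least $1/4$. By compactness, the product of the norms of all factors is at most $C\|Q\|_\infty$. Thus $\|Q^*-Q\|_\infty\le C4^{-R}$. For $r_0$ large, $P-Q^*=\delta+(Q-Q^*)$ has nonnegative Bernstein coefficients, so it also lies in the cone. ∎

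The next lemma belongs to the circle of restricted range results of Beatson (1982). We give a direct proof of the form needed here.

**Lemma A.4** *Let $f\ge0$ on a compact interval $I$, with $[f]_s\le1$. There is a polynomial $P$ of degree at most $m=\lceil s\rceil-1$ such that $0\le P\le f$ and $f-P\le|I|^s$ on $I$.*

*Proof* Put $\underline f=(f-|I|^s)_+$. We seek $P$ with $\underline f\le P\le f$. These conditions at $m+1$ distinct points define a compact set of polynomials. By Helly's theorem, it therefore suffices to satisfy them at any $m+2$ points $z_0<\dots<z_{m+1}$.

Let $D=z_{m+1}-z_0$ and $\lambda_i=\prod_{j\ne i}|z_i-z_j|^{-1}\ge D^{-m-1}$. Values $y_i$ at these points come from a polynomial of degree at most $m$ exactly when
$$
A(y)=\sum_i\sigma_i\lambda_iy_i=0,
$$
where the signs $\sigma_i$ alternate. Choose the signs so that $A(f)\ge0$. Up to sign, $A(f)$ is a divided difference of order $m+1$. The mean value theorem for divided differences of order $m$ gives
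$$
A(f)\le D^{s-m-1}\le|I|^s\lambda_i\qquad\text{for every } i.
$$
Start from $y_i=f(z_i)$, and lower each $y_i$ with $\sigma_i=1$ continuously to $\underline f(z_i)$. If all these values end at zero, the final value of $A$ is nonpositive. Otherwise one of them has decreased by $|I|^s$, and the final value is again nonpositive. Hence $A$ vanishes somewhere along the way. ∎

**Lemma A.5** *For $R\ge1$, $z\in\mathbb R^6$ and $t\in\mathbb R$, at most $CR^4$ integer points $v\in[-R,R]^6$ satisfy $\big||v+z|^2-t\big|\le1$, where $C$ is absolute.*

*Proof* Write $z=(z',z'')\in\mathbb R^3\times\mathbb R^3$. Let $n_i'$ count the integer points $v\in[-R,R]^3$ with $\lfloor|v+z'|^2\rfloor=i$, and define $n_i''$ likewise. By the Cauchy–Schwarz inequality, the required number is at most $4(\sum n_i'^2\sum n_i''^2)^{1/2}$.

A pair $(v_1,v_2)$ counted by $\sum n_i'^2$ satisfies $|a\cdot(b+2z')|<1$, where $a=v_1-v_2$ and $b=v_1+v_2$. For fixed $a$, the integer $a\cdot b$ has at most two possible values. For each value, subtract one solution $b$ from the others. This shows that $\sum n_i'^2$ is at most twice the number of orthogonal integer pairs $a,b\in[-4R,4R]^3$.

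The case $a=0$ contributes $O(R^3)$. Otherwise write $a=ga'$, with $g$ a positive integer and $a'$ primitive. The integer vectors orthogonal to $a$ form a planar lattice of determinant $|a'|$. It has two independent vectors of length $O(R)$, so $O(R^2/|a'|)$ of its points lie in the cube. Finally,
$$
\sum_{g\ge1}\ \sum_{0<|a'|\le CR/g}\frac{R^2}{|a'|}\le CR^4\sum_{g\ge1}g^{-2}.
$$
The sum $\sum n_i''^2$ is bounded in the same way. ∎

## Appendix 2. Proof of Theorem 3.1

We first approximate the derivative.

**Lemma A.6** *Let $0<s\le p$, $0\le f\le1$ and $[f]_s\le1$ on $[0,1]$. There is $g\in\mathcal G^{(p-1)}\cap\mathcal D$ with $\|g-f\|_\infty\le Ch^s$ that vanishes at distance greater than $Ch$ from the support of $f$.*

*Proof* Apply Lemma A.4 on $[0,1]$, the block of level $J$, and subtract the resulting polynomial. Apply the lemma to the remainder on each block of level $J-1$, and continue down to the cells. Subtracting a polynomial of degree $m$ does not change $[\,\cdot\,]_s$, so the lemma applies at every stage. For each block $I$ of level $k$ we obtain a polynomial $P_I$, and
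$$
0\le P_I\le(2^{k+1}h)^s\ \text{ on } I,\qquad 0\le f-\sum_IP_I1_I\le h^s .
$$
At level $J$, the first bound follows from $f\le1$ and $2^Jh\ge1$.

Set
$$
u=\sum_I\big(P_I+4^{-pk}\sup_IP_I\big)1_I,
$$
where $k$ is the level of $I$. Lemma A.3 gives $u\in\mathcal D$, and summing over levels gives $\|u-f\|_\infty\le Ch^s$. If $f$ vanishes on a cell, then $P_I$ vanishes identically for every block containing that cell. Hence $u$ vanishes there too.

Let $Q$ be a standard spline quasi-interpolant onto $\mathcal G^{(p-1)}$ (de Boor 2001, Chapter XII). It is linear and reproduces polynomials of degree less than $p$. On a cell, $|Qf|$ is at most $C_p$ times the supremum of $|f|$ over that cell and its $p$ neighbours on each side. Thus $\|Qf-f\|_\infty\le Ch^s$.

Let $Z$ be the union of the cells on which $f$ or $Qf$ is not identically zero. Put
$$
g=Qf+Ah^s\sum_{l:\,B_l\not\equiv0\text{ on }Z}B_l .
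$$
On each cell in $Z$, the sum of B-splines equals one. For a large constant $A$, the polynomial $g-u$ lies between $Ah^s/2$ and $3Ah^s/2$ there, so Lemma A.3 applies with $r=0$. On every other cell, $g-u$ is a nonnegative combination of B-splines. Hence $g-u\in\mathcal D$, and $g$ has the required properties. ∎

Integrating this lemma gives only the order $h^s$ for $F$. To gain a factor $h$, we correct the mass locally.

Assume that $\|f\|_s\le1$, and let $L$ be a large constant chosen below. If $Lh>1$, the linear interpolant of $F$ at $0$ and $1$ suffices. Otherwise choose $H\in[Lh,2Lh]$ with $1/H$ an integer. Take a smooth partition of unity $\psi_i(x)=\psi(x/H-i)$, where $\psi$ is positive on $(-1,1)$ and zero elsewhere. Let $U_i=[(i-1)H,(i+1)H]\cap[0,1]$ for $0\le i\le1/H$.

Let $P_i$ be given by Lemma A.4 on $U_i$. Call $i$ *large* if $\sup_{U_i}P_i>H^s$. For large $i$ set $P_i^*=(1-H^s/\sup_{U_i}P_i)P_i$, and otherwise set $P_i^*=0$. Then $0\le f-P_i^*\le CH^s$ on $U_i$. Equivalence of norms on polynomials gives
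$$
\int\psi_i(f-P_i^*)\ge\int\psi_i(P_i-P_i^*)\ge cH^{s+1}\qquad\text{for large } i.\tag{4}
$$

The function $f_1=\sum_i\psi_iP_i^*$ satisfies $0\le f_1\le1$ and $[f_1]_s\le C$, with $C$ independent of $L$. To see this, let $T$ be the Taylor polynomial of $f$ of degree $m$ at a point $x$. Markov's inequality, applied to the terms of $f_1-T=\sum_i\psi_i(P_i^*-T)$, gives
$$
|(f_1-f)^{(m)}(x)|\le CH^{s-m},\qquad|f_1^{(m+1)}(x)|\le CH^{s-m-1}.
$$
The first bound controls the increments of $f_1^{(m)}$ over distances greater than $H$, and the second controls the rest.

Lemma A.6 gives $g_1\in\mathcal G^{(p-1)}\cap\mathcal D$ with $|g_1-f_1|\le Ch^s$. For $L$ large, the set where $g_1\ne f_1$ can be split into Borel sets $E_i\subset[(i-2)H,(i+2)H]$, with $E_i$ empty unless $i$ is large. Define
$$
a_i=\int\psi_i(f-P_i^*)-\int_{E_i}(g_1-f_1).
$$
The second integral is at most $CL^{-s}H^{s+1}$ in absolute value. By Equation (4), we can fix $L$ so that $0\le a_i\le CH^{s+1}$ for every $i$.

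Let $W_i$ be the sum of the B-splines that are nonzero somewhere on $U_i$, divided by its integral. Then $0\le W_i\le1/H$. Put $g=g_1+\sum_ia_iW_i$, which lies in $\mathcal G^{(p-1)}\cap\mathcal D$. One has
$$
f-g=\sum_i\big\{\psi_i(f-P_i^*)-(g_1-f_1)1_{E_i}-a_iW_i\big\}.
$$
The $i$th term has integral zero, is bounded by $CH^s$, and is supported within $CH$ of $iH$. Its primitive is therefore bounded by $CH^{s+1}$ and supported in the same neighbourhood. These neighbourhoods have bounded overlap. Hence $G(x)=F(0)+\int_0^xg$ satisfies the theorem. ∎

## Appendix 3. Proof of Theorem 3.2

Let $G$ be given by Theorem 3.1. It is feasible in both versions of the problem. The optimality condition for projection onto a convex set gives
$$
\langle\hat F-F,\hat F-G\rangle_n\le\langle\xi,\hat F-G\rangle_n=\langle\Pi\xi,\hat F-G\rangle_n .
$$
Twice the left side equals $\|\hat F-F\|_n^2+\|\hat F-G\|_n^2-\|G-F\|_n^2$. Twice the right side is at most $\|\Pi\xi\|_n^2+\|\hat F-G\|_n^2$. This proves the first inequality. The second follows from $\Pi\xi=\Pi(\tilde F-F)$. ∎

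## Appendix 4. Proof of Theorem 3.3

The main case is a function that vanishes quadratically on a hypersurface. We cover the hypersurface by thin planks and treat each plank recursively. Many possible planks share the same weights, so fitting the function on one plank places unwanted copies on the others. Step 1 arranges that these copies fall where the function is large enough to absorb them. Step 2 cancels them exactly. Steps 3 and 4 reduce the general case to the main one.

Put $\nu=d-1$ and $\lambda=\lambda_d$. Until Step 4, let
$$
s=2d/\lambda\in(2,4],\qquad\alpha=\min(1,s-2).
$$
Let $k=\min(\nu,6)$ for $d\ge3$, and $k=0$ for $d=2$. For $d\ge3$, one has $\lambda=d-k/2$ and $s\le d$. In all cases,
$$
(1+\alpha)\Big(1-\frac k{2\nu}\Big)\ge1.\tag{5}
$$
This is clear when $\alpha=1$. Otherwise $d\ge10$ and $\alpha=6/(d-3)$, and it reads $(d+3)(d-4)\ge(d-3)(d-1)$.

We work on half-open cubes. Composing the generators with $z\mapsto(1-\varepsilon)z$ passes to the closed cube with an added error $O(\varepsilon)$.

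### Step 1. Grouping the planks

Let $\Omega=[0,1)^\nu\times[-d-1,d+1]$, and let $q$ be a positive integer with $q^2\ge2d+1$. Fix a set $S\subset\{1,\dots,\nu\}$ of size $k$. Put $q_i=q$ for $i\in S$, and $q_i=q^2$ otherwise. For a vector $X$, write $X/\mathbf q=(X_i/q_i)_i$, and let $X_S$ be $X$ with its coordinates outside $S$ set to zero.

Consider the affine maps
$$
T_{u,c,w}(X,Y)=\big((u+X)/\mathbf q,\ q^{-2}(w+c\cdot X+Y)\big),
$$
indexed by $u,c\in\mathbb Z^\nu$ and $w\in\mathbb Z$ with
$$
0\le u_i<q_i,\qquad c=c_S,\qquad |c_i|\le q,\qquad |w|\le(d+1)q^2.
$$
The sets $T(\Omega)$ are the *planks*.

Call a $C^1$ function $\Gamma$ on $[0,1]^\nu$ *centred* if $|\Gamma(0)|\le1$ and $|\partial_i\Gamma|\le1$ everywhere for all $i$. Then $|\Gamma|\le d$. Call it *flat* if, in addition, each $\partial_i\Gamma$ has oscillation at most $q^{-2}$.

For flat $\Gamma$, define one *active* map for each $u$. Take $c_i$ to be a nearest integer to $q\,\partial_i\Gamma(0)$ for $i\in S$, and $w$ a nearest integer to $q^2\Gamma(u/\mathbf q)$. Put $\Delta(x,y)=q^2\{y-\Gamma(x)\}$. For active $T$,
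$$
\Delta(T(X,Y))=Y-\Gamma_T(X),\qquad \Gamma_T(X)=q^2\Gamma((u+X)/\mathbf q)-w-c\cdot X .
$$
The function $\Gamma_T$ is centred. Indeed, $|\Gamma_T(0)|\le1/2$, its derivatives in $S$ are at most $1/2+1/q$ in absolute value, and its other derivatives are values of those of $\Gamma$. It follows that the active planks are disjoint subsets of $\Omega$, that they cover $\{|\Delta|\le1\}$, and that they lie in $\{|\Delta|\le2d+1\}$.

**Lemma A.7** *For each $\tau>0$, the maps can be partitioned into at most $C(d,\tau)q^{2\lambda}$ classes with the following property. For every flat $\Gamma$ and every $z\in\Omega$, there are at most $\tau\Delta(z)^2$ pairs $(T,T')$ such that $T$ is active, $T'\ne T$ is in the class of $T$, and $z\in T'(\Omega)$.*

*Proof* Let $L$ be a large integer depending on $d$ and $\tau$.

For $d=2$, group the maps by $u$ and by $w$ modulo $L$. There are at most $Lq^2$ classes. A point $z$ belongs to at most one pair, and in that case $|\Delta(z)|\ge L/2$. This proves the lemma for $d=2$.

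For $d\ge3$, the integer vectors $v=v_S$ act on integer triples by
$$
(u,c,w)\mapsto(u+v,\ c+2v,\ w+c\cdot v+|v|^2).
$$
This is a group action, and it moves a plank along a tangent paraboloid. Put two maps in the same class when they are related by some $v\in L\mathbb Z^\nu$. A class is determined by
$$
(u_i)_{i\notin S},\qquad u_S\bmod L,\qquad c-2u_S,\qquad w-c\cdot u_S+|u_S|^2 .
$$
The number of classes is therefore at most $Cq^{2(\nu-k)}L^kq^kq^2=CL^kq^{2\lambda}$.

Suppose that $T=T_{u,c,w}$ is active, $T'$ is its translate by $v\ne0$, and $z=(x,y)=T'(X,Y)$. Put $\theta=(q\nabla\Gamma(0)-c)_S$, so that $|\theta_i|\le1/2$. Since $|v_i+X_i|\le q$, flatness and the mean value theorem give
$$
q^2\Gamma(x)=w+c\cdot(v+X)+\theta\cdot v+O(1),
$$
with a constant depending only on $d$. Also,
$$
q^2y=w+c\cdot v+|v|^2+(c+2v)\cdot X+Y.
$$
Hence
$$
\Delta(z)=|v+X_S-\theta/2|^2+O(1).\tag{6}
$$

The point $z$ determines $X$ and $u+v$, and $\theta$ is the same for all active maps. So, given $z$, the vector $v$ determines the pair. For $L$ large, Equation (6) implies $\Delta(z)\ge|v|^2/2\ge L^2/2$. Divide Equation (6) by $L^2$ and apply Lemma A.5 to $v/L$, with $R=\sqrt{2\Delta(z)}/L$, adding zero coordinates if $k<6$. There are at most $C\Delta(z)^2/L^4$ pairs, which is at most $\tau\Delta(z)^2$ for $L$ large. ∎

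### Step 2. Functions vanishing on a hypersurface

For $B\ge1$ and $\omega_0>0$, let $\mathcal F(B,\omega_0)$ consist of the functions $\varphi$ on the closure of $\Omega$ for which there is a centred $\gamma$ satisfying
$$
\|\varphi\|_s\le B,\qquad\|\gamma\|_{s-1}\le B,\qquad[\gamma]_{1+\alpha}\le\omega_0,
$$
$$
B^{-1}\{y-\gamma(x)\}^2\le\varphi(x,y)\le B\{y-\gamma(x)\}^2 .\tag{7}
$$

**Lemma A.8** *For $B\ge1$ and $\beta>\lambda/2$, there are $\omega_0>0$ and $C$ such that, for every $0<\varepsilon\le1$, one cone with at most $C\varepsilon^{-\beta}$ generators approximates every member of $\mathcal F(B,\omega_0)$ within $\varepsilon$ on $\Omega$.*

*Proof* The integer $q$ will be fixed at the end, and $\omega_0=q^{-4}$. Constants may depend on $B$, but any dependence on $q$ is displayed. First let $\varepsilon=q^{-4J}$ for an integer $J\ge1$, and put $h=\varepsilon^{1/s}$.

*Rescaling.* At successive levels, choose the sets $S$ by running cyclically through the $\nu$ coordinates, $k$ at a time. A composition of $j$ maps has the form
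$$
\Psi(X,Y)=\Big((x_i^0+\ell_{ji}X_i)_i,\ \ y^0+\sum_ib_i\ell_{ji}X_i+\rho_jY\Big),\qquad\rho_j=q^{-2j}.
$$
Each coordinate has been chosen at most $jk/\nu+1$ times, so
$$
\rho_j\le\ell_{ji}\le q\ell_j,\qquad\text{where }\ \ell_j=\rho_j^{1-k/(2\nu)}.
$$
Let $\Gamma$ be the function whose graph is mapped by $\Psi$ into the graph of $\gamma$. Then $\partial_i\Gamma=(\ell_{ji}/\rho_j)(\partial_i\gamma-b_i)$. By Equation (5), the oscillation of $\partial_i\Gamma$ is at most
$$
\omega_0(q\ell_j)^{1+\alpha}/\rho_j\le q^{-2}.
$$
Thus $\Gamma$ is flat whenever it is centred. Starting from $\gamma$, we may therefore choose active maps at every level. For such compositions, $\Psi(\Omega)\subset\Omega$ and $|b_i|\le2$.

Call $\Phi=\rho_j^{-2}\varphi\circ\Psi$ a *function of level $j$*. It satisfies Equation (7) with $\Gamma$ in place of $\gamma$. Its children are the functions $q^4\Phi\circ T$ with $T$ active. Put $\varepsilon_j=\varepsilon/\rho_j^2$, so that $\varepsilon_J=1$.

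*Polynomial approximation.* For $0\le j\le J$, set
$$
\sigma_j=\max\{h,(\varepsilon/\rho_j)^{1/(s-1)}\}.
$$
Divide $\Omega$ into a grid $\mathcal Q_j$ with $\lceil\ell_{ji}/\sigma_j\rceil$ equal parts in direction $i$ and $\lceil\rho_j/h\rceil$ equal parts in the last direction. We claim that each function $\Phi$ of level $j$ has an approximant $\tilde\Phi$, polynomial of degree at most six on each cell of $\mathcal Q_j$, with
$$
|\tilde\Phi-\Phi|\le C_*\varepsilon_j,\tag{8}
$$
where $C_*$ does not depend on $q$.

If $\rho_j\ge h$, the image of a cell under $\Psi$ has diameter at most $Ch$, and Taylor's theorem gives Equation (8).

If $\rho_j<h$, the image has diameter at most $C\sigma_j$ and contains the graph of $\gamma$ over its base. Let $P$ and $\tilde\gamma$ be Taylor polynomials of $\partial_y\varphi$ and $\gamma$ there. Both have degree at most two and error at most $C\sigma_j^{s-1}$. Use the polynomial $\int_{\tilde\gamma(x)}^yP(x,t)\,dt$, whose degree is at most six. Since $\varphi$ and $\partial_y\varphi$ vanish on the graph, its error is at most
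$$
\Big|\int_\gamma^y(\partial_y\varphi-P)\Big|+\Big|\int_{\tilde\gamma}^{\gamma}P\Big|
\le C\rho_j\sigma_j^{s-1}+C\sigma_j^{2s-2}\le C\varepsilon .
$$
Here we used $\sigma_j^{s-1}=\varepsilon/\rho_j\le\rho_j$. This proves Equation (8).

The number $D_j$ of cells satisfies
$$
D_j\le C(q)\max\{1,\rho_j/h\}\max\{1,(\ell_j/\sigma_j)^\nu\}\le C(q)\rho_j^\lambda h^{-d}.\tag{9}
$$
For $\rho_j\ge h$, the product of the maxima equals $\rho_j^{d-k/2}h^{-d}$, which gives the second inequality. For $\rho_j<h$, first note that $\rho_j^\lambda\ge\varepsilon^{\lambda/2}=h^d$. If $d=2$, then $\ell_j\le\sigma_j$, and this suffices. If $d\ge3$, then $\ell_j^\nu=\rho_j^{\lambda-1}$, while $s\le d$ gives
$$
\sigma_j^\nu=h^\nu(h/\rho_j)^{\nu/(s-1)}\ge h^d/\rho_j .
$$

*Exact representation.* To each function $\Phi$ of level $j$, assign the *target*
$$
G=\tilde\Phi+3(J-j+1)C_*\varepsilon_j .
$$
It satisfies
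$$
\Phi+2C_*\varepsilon_j\le G\le B',\qquad B'=B(2d+1)^2+4C_* .
$$
We show by downward induction that all targets of level $j$, for all $\varphi$, lie in one cone with $M_j$ generators, where
$$
M_J\le CD_J,\qquad M_j\le C_1q^{2\lambda}M_{j+1}+C(q)D_j,\tag{10}
$$
and $C_1\ge2$ does not depend on $q$. At level $J$, this is Lemma A.2 on each cell.

For $j<J$, use Lemma A.7 with $\tau=1/(2BB')$. For each class $\mathcal O$ and each generator $\phi$ of level $j+1$, introduce the generator
$$
\sum_{T'\in\mathcal O}(\phi\circ T'^{-1})\,1_{T'(\Omega)}\qquad\text{on }\Omega .
$$
Let $G$ be a target of level $j$. For active $T$, let $G_T$ be the target of the corresponding child, and let $\mathcal O(T)$ be the class of $T$. The cone of the new generators contains
$$
H=q^{-4}\sum_{T\text{ active}}\ \sum_{T'\in\mathcal O(T)}(G_T\circ T'^{-1})\,1_{T'(\Omega)} .
$$

On an active plank, $\tau\Delta^2<1$, so no term with $T'\ne T$ is present. Equation (8) and $q^{-4}\varepsilon_{j+1}=\varepsilon_j$ give
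$$
C_*\varepsilon_j\le G-H\le5C_*\varepsilon_j .
$$
Off the active planks, $|\Delta|\ge1$ and only terms with $T'\ne T$ are present. There $G\ge q^{-4}\Delta^2/B$ and $H\le q^{-4}B'\tau\Delta^2$, so
$$
q^{-4}/(2B)\le G-H\le B'.
$$

Now partition $\Omega$ according to membership in the cells of $\mathcal Q_j$ and in the sets $T(Q)$, for all maps $T$ and all $Q\in\mathcal Q_{j+1}$. This partition does not depend on $\varphi$. Each part lies in one active plank or misses all of them. On each part, $G-H$ is a polynomial of degree at most six, and the ratio of its supremum to its infimum is at most $C(q)$. By Lemma A.2, $C(q)$ generators per part represent $G-H$ exactly.

It remains to count the parts. The side lengths of the grid cells change by factors at most $C(q)$ between consecutive levels. In each grid, the last side is at least as long as all the others. The form of $T$ therefore shows that the image under $T^{-1}$ of a cell of $\mathcal Q_j$ meets at most $C(q)$ cells of $\mathcal Q_{j+1}$. There are at most $C(q)$ maps, so there are at most $C(q)D_j$ parts. This proves Equation (10).

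Since $q^{2\lambda j}=\rho_j^{-\lambda}$, Equations (9) and (10) give
$$
M_0\le C(q)h^{-d}C_1^J=C(q)\,\varepsilon^{-\lambda/2-\log C_1/(4\log q)} .
$$
The target of level zero differs from $\varphi$ by at most $(3J+4)C_*\varepsilon$. Fix $q$ so large that $\lambda/2+\log C_1/(4\log q)<\beta$. The strict inequality absorbs the logarithmic factor in the error. General $\varepsilon$ follows by monotonicity. ∎

### Step 3. General nonnegative functions

We use the stopping rule and the induction on dimension of Fefferman and Phong (1978). Fix $\beta>\lambda/2=d/s$. We show, for $0\le d'\le d$, that $\mathcal H_{d'}^s$ can be approximated within $\varepsilon$ by a cone with at most $C\varepsilon^{-\beta}$ generators. For $d'=0$, the constant function suffices.

Let $d'\ge1$, $f\in\mathcal H_{d'}^s$ and $h=\varepsilon^{1/s}\le1$, and regard $f$ as defined on $\mathbb R^{d'}$. Put
$$
R(z)=\max\Big\{h,\ f(z)^{1/s},\ \max_i\big(\partial_i^2f(z)\big)_+^{1/(s-2)}\Big\}\le1,\qquad
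f_z(v)=\frac{f(z+R(z)v)}{R(z)^s}.
$$
Then $[f_z]_s\le1$, $f_z(0)\le1$ and $\partial_i^2f_z(0)\le1$.

Since $f_z\ge0$, its Taylor polynomial at zero, of degree at most three, is at least $-C$ on $[-1,1]^{d'}$. Taking the even part shows that the Hessian is bounded below. Its diagonal is bounded above, so the whole Hessian is bounded. The odd part of the polynomial is then bounded as well. Hence $\|f_z\|_s\le C$ on $[-1,1]^{d'}$.

Let $\omega<1$ be a small positive constant. Consider the maximal dyadic subcubes $Q$ of the unit cube that contain a point $z$ with $\omega R(z)\ge r$, where $r$ is the side of $Q$. They partition the unit cube, and maximality gives
$$
r\le\omega R(z)<2r .
$$
In particular, $r>\omega h/2$. Write $R=R(z)$, and let $z_Q$ be the lower corner of $Q$. We show that a fixed set of at most $C(\omega)(r^s/\varepsilon)^\beta$ generators on $Q$ gives error $O(\varepsilon)$. There are three cases.

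(a) If $R=h$, then $f\le C\varepsilon$ on $Q$, and we use zero.

(b) Suppose that $f\ge\omega^2R^s$ on $Q$. Then $r^{-s}f(z_Q+r\,\cdot)$ is bounded above and below by positive constants and has $[\,\cdot\,]_s\le1$. Use Taylor polynomials on a grid of $C(\omega)(r^s/\varepsilon)^{d'/s}$ cells, and apply Lemma A.2 on each cell.

(c) Suppose that neither (a) nor (b) holds. For small $\omega$, the equality $f_z(0)=1$ would imply (b). Hence $\partial_y^2f_z(0)=1$ for some coordinate, which we call $y$. Write $x$ for the other coordinates, and set
$$
\psi(x,y)=\frac{f(z_Q+r(x,y))}{r^2R^{s-2}} .
$$
On a ball of radius $c/\omega$ about zero, $\partial_y^2\psi\ge1/2$. On the same ball, the second derivatives of $\psi$ are bounded by $C$ and have $\alpha$-Hölder constant at most $C\omega^\alpha$. Also $[\psi]_s\le1$. These constants do not depend on $\omega$.

Because (b) fails, $\psi\le4$ at some point of the unit cube. Nonnegativity and the bound on the Hessian give $|\nabla\psi|\le C$ at that point. For small $\omega$ and $x\in[-1,2]^{d'-1}$, the equation $\partial_y\psi(x,y)=0$ therefore has a unique solution $y=\gamma(x)$ in the ball, and $|\gamma|\le C$. The formula $\nabla\gamma=-\nabla_x\partial_y\psi/\partial_y^2\psi$ gives
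$$
\|\gamma\|_{s-1}\le C,\qquad[\gamma]_{1+\alpha}\le C\omega^\alpha .
$$

Put $\psi_0(x)=\psi(x,\gamma(x))\ge0$. Since $\nabla\psi_0(x)=(\nabla_x\psi)(x,\gamma(x))$, one has $\|\psi_0\|_s\le C$. Multiplying by a smooth cutoff shows that $\psi_0$, on the unit cube, belongs to $C\mathcal H_{d'-1}^s$. The induction hypothesis applies to it.

The remainder $\psi-\psi_0$ is comparable to $\{y-\gamma(x)\}^2$. Rescale $y$ by a constant so that $\gamma$ becomes centred, and add $d-d'$ dummy variables. For small $\omega$, the result lies in $\mathcal F(B,C\omega^\alpha)$, where $B$ does not depend on $\omega$. Now fix $\omega$ so small that Lemma A.8 applies, and restrict the generators it provides to a slice in the dummy variables. Both parts of $\psi$ are needed to accuracy $c(\omega)\varepsilon/r^s$, which gives the stated number of generators.

Include the generators for (b) and (c), for every choice of the coordinate $y$, on every dyadic cube with $r>\omega h/2$. Set them to zero outside their cubes. This collection does not depend on $f$. Since $s\beta>d'$, its size is at most
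$$
C\sum_{r\text{ dyadic},\ r\le1}r^{-d'}(r^s/\varepsilon)^\beta\le C\varepsilon^{-\beta}.
$$
The induction is complete. Taking $d'=d$ gives $e_M(d,s)\le CM^{-1/\beta}$ for every $\beta>\lambda/2$.

### Step 4. Other values of the smoothness

Write $s_0=2d/\lambda$. For $s\ge s_0$, the theorem follows from $\mathcal H_d^s\subset C\mathcal H_d^{s_0}$.

For $s<s_0$, convolve $f$ at scale $t\le1$ with a smooth, compactly supported kernel of integral one whose moments of orders one to four vanish. The result $f_t$ satisfies $\|f_t-f\|_\infty\le Ct^s$ and $\|f_t\|_{s_0}\le Ct^{s-s_0}$. Since $f_t+Ct^s\ge0$,
$$
e_M(d,s)\le Ct^s+Ct^{s-s_0}M^{-1/\beta}.
$$
Take $t=M^{-1/(\beta s_0)}$, with $\beta$ sufficiently close to $d/s_0$. ∎

## Appendix 5. Proof of Theorem 3.4

By Lemma A.1, a nonnegative sieve of size $M$ lies in a linear space of dimension at most $M+1$. Choose $M+2$ points of the cube that are $cM^{-1/d}$ apart. Some nonzero linear combination of the evaluations at these points annihilates the space. Let $b$ be a sum of disjoint bumps of height $cM^{-s/d}$, centred at the points and carrying the signs of this combination. The distance from $b$ to the space is at least $cM^{-s/d}$. For small $c$, both $(1+b)/2$ and $(1-b)/2$ lie in $\mathcal H_d^s$. This proves the first assertion.

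For the second, let $\nu=d-1\ge1$ and $\mathbb T=\mathbb R/(d+2)\mathbb Z$. Let $E_\tau$ denote expectation when $x,a\in[0,1]^\nu$ and $y\in\mathbb T$ are independent and uniform, and
$$
b=y-a\cdot x-\tau\in\mathbb T .
$$
Each of $(x,y)$ and $(a,b)$ is uniform, whatever the value of $\tau$.

The next lemma says that a product function cannot easily distinguish points on a hyperplane from points near it. Its first step is a Fourier estimate of the kind used for point–line incidences; compare Hatami, Hosseini and Lovett (2022) and Cohen, Pohoata and Zakharov (2025). Its second step adapts the coordinatewise conditioning of Razborov (1992) and Bar-Yossef, Jayram, Kumar and Sivakumar (2004).

**Lemma A.9** *Let $\tau>0$, and let $u(x,y)$ and $v(a,b)$ be nonnegative bounded Borel functions. If $uv\le A$ almost surely under $E_\tau$, then*
$$
E_\tau(uv)\le4\nu E_0(uv)+C\tau^{\nu/2}\min\{A,\ (A\,Eu\,Ev)^{1/2}\}.
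$$

*Proof* First consider one coordinate. Let $\mu_t$ be the law of $\xi=(x,y)$ and $\zeta=(a,b)$ for $\nu=1$ and shift $t$. For bounded complex functions $U(\xi)$ and $V(\zeta)$, Fourier expansion in $y$ and $b$ gives
$$
\int UV\,d\mu_t=\sum_{\omega\in\mathbb Z/(d+2)}e^{-2\pi i\omega t}\iint U_{-\omega}(x)V_\omega(a)e^{-2\pi i\omega ax}\,dx\,da .
$$
For $\omega\ne0$, Plancherel's theorem bounds the double integral by $|\omega|^{-1/2}\|U_{-\omega}\|_{L^2}\|V_\omega\|_{L^2}$. Since $|e^{2\pi i\omega\tau}-1|\le4(|\omega|\tau)^{1/2}$,
$$
\Big|\int UV\,d(\mu_t-\mu_{t-\tau})\Big|\le4\sqrt\tau\,\|U\|_{L^2}\|V\|_{L^2}.\tag{11}
$$

Now let $U,V\ge0$. Under $\mu_t$, put
$$
\bar U(\zeta)=E(U\mid\zeta),\qquad \bar V(\xi)=E(V\mid\xi),\qquad K=\frac{UV}{\bar U\bar V}.
$$
For $L>0$, the Fourier transform of the hyperbolic secant gives
$$
\frac{UV}{1+K/L}=\frac{\sqrt L}2\int_{\mathbb R}(U\bar V)^{1/2}(V\bar U)^{1/2}(K/L)^{i\omega}\operatorname{sech}(\pi\omega)\,d\omega .
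$$
Both sides are taken to be zero where $UV\bar U\bar V=0$. For each $\omega$, the integrand without the secant is a product of a function of $\xi$ and a function of $\zeta$. Each of these has squared $L^2$ norm $\int UV\,d\mu_t$. The secant integrates to one, and the left side is at most $UV$. Equation (11) therefore yields
$$
\int\frac{UV}{1+K/L}\,d\mu_t\le\int UV\,d\mu_{t-\tau}+2\sqrt{L\tau}\int UV\,d\mu_t .\tag{12}
$$

For general $\nu$, take independent pairs $(\xi_j,\zeta_j)=((x_j,y_j),(a_j,b_j))$, $1\le j\le\nu$, with law $\mu_{\tau/\nu}$. Setting $y=\sum y_j$ and $b=\sum b_j$ realises $E_\tau$. Changing the law of any one pair to $\mu_{\tau/\nu-\tau}$ realises $E_0$.

For $0\le j\le\nu$, let $u_j$ and $v_j$ be the conditional expectations of $u$ and $v$ given $(\xi_1,\dots,\xi_j,\zeta_{j+1},\dots,\zeta_\nu)$. They are almost surely positive on $\{uv>0\}$, and $u_\nu=u$, $v_0=v$. On that event, put
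$$
K_j=\frac{u_jv_{j-1}}{u_{j-1}v_j},\qquad\text{so that}\qquad\prod_{j=1}^\nu K_j=\frac{uv}{u_0v_\nu}.
$$

Condition on $(\xi_i)_{i<j}$ and $(\zeta_i)_{i>j}$. Given also $(\xi_j,\zeta_j)$, the variables $u$ and $v$ are independent, with means $U(\xi_j)=u_j$ and $V(\zeta_j)=v_{j-1}$. The same functions $U$ and $V$ serve when the law of the $j$th pair is changed. Moreover, $\bar U=u_{j-1}$ and $\bar V=v_j$. Applying Equation (12) and averaging gives
$$
E_\tau\frac{uv}{1+K_j/L}\le E_0(uv)+2\sqrt{L\tau}\,E_\tau(uv).
$$

Either some $K_j$ is at most $L$, or their product exceeds $L^\nu$. Hence
$$
1\le2\sum_j\frac1{1+K_j/L}+L^{-\nu/2}\Big(\frac{uv}{u_0v_\nu}\Big)^{1/2}.
$$
Multiply by $uv$, take expectations and choose $\sqrt{L\tau}=1/(8\nu)$. This gives
$$
E_\tau(uv)\le4\nu E_0(uv)+C\tau^{\nu/2}Z,\qquad Z=E_\tau\frac{(uv)^{3/2}}{(u_0v_\nu)^{1/2}} .
$$
Finally, $u_0=E(u\mid\zeta_1,\dots,\zeta_\nu)$ and $v_\nu=E(v\mid\xi_1,\dots,\xi_\nu)$. With $0/0=0$, the Cauchy–Schwarz inequality gives both
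$$
Z\le A\Big(E_\tau\frac u{u_0}\,E_\tau\frac v{v_\nu}\Big)^{1/2}\le A
$$
and
$$
Z\le\sqrt A\Big(E_\tau\frac{uv}{u_0}\,E_\tau\frac{uv}{v_\nu}\Big)^{1/2}\le(A\,Ev\,Eu)^{1/2}.\qquad ∎
$$

To finish the proof of the theorem, consider the functions
$$
f_{a,b}(x,y)=(y-a\cdot x-b)^2,\qquad a\in[0,1]^\nu,\quad b\in[-d,1].
$$
Multiplying by a cutoff shows that they all lie in $C\mathcal H_d^s$. Suppose that a nonnegative sieve of size $M$ approximates each of them within $\varepsilon$, where $0<\varepsilon\le1/(20\nu)$. Apply Lemma A.1, and choose the approximants to be constant on the cells of a fine grid in $(a,b)$. We obtain nonnegative bounded Borel functions $u^{(i)}$ and $v^{(i)}$ such that
$$
g=\sum_{i=0}^Mu^{(i)}(x,y)\,v^{(i)}(a,b)\qquad\text{satisfies}\qquad|g-f_{a,b}(x,y)|\le2\varepsilon .
$$
Regard $[0,1]$ and $[-d,1]$ as arcs of $\mathbb T$, and extend $u^{(i)}$ and $v^{(i)}$ by zero. Since $g\le C$, one has $\sum_iEu^{(i)}Ev^{(i)}\le C$.

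Let $0\le\tau\le1$. Under $E_\tau$, the event $y\in[0,1]$ has probability $1/(d+2)$. On this event, $b\in[-d,1]$ and $|g-\tau^2|\le2\varepsilon$. Off it, $g=0$.

Take $\tau^2=20\nu\varepsilon$. Then $u^{(i)}v^{(i)}\le2\tau^2$ almost surely under $E_\tau$, and
$$
E_\tau g-4\nu E_0g\ge\frac{\tau^2}{2(d+2)} .
$$
Sum Lemma A.9 over $i$, using the Cauchy–Schwarz inequality for the second term of the minimum. The result is
$$
\tau^2\le C\tau^{\nu/2}\min\{(M+1)\tau^2,\ \tau\sqrt{M+1}\}.
$$
Hence $M+1\ge c\,\tau^{-\max\{\nu/2,\ \nu-2\}}=c\,\tau^{-\kappa_d}$, and so $\varepsilon\ge cM^{-2/\kappa_d}$. ∎
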